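# Phase Transitions in Structured Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with a hard budget on switching costs when the mean rewards belong to a known class. For every finite set of arms, every class, every matrix of positive switching costs and every budget, we show that one deterministic game decides which performance guarantees can be met, simultaneously in all environments of the class. The characterization is tight up to a factor that depends only on the numbers of arms and switches, and an iterated logarithm that we show is essentially necessary. It yields a general theory of phase transitions. For a finite class, the optimal regret is zero, linear, or an iterated logarithm of the horizon $T$, with depth given by a finite game. For a semialgebraic class, it is $T^\beta$ up to a logarithm, where $\beta$ is rational and computable. Conversely, every finite nonincreasing sequence of rationals in $(0,1)$ occurs as a sequence of such exponents. For high-confidence regret, the rationality theorem extends to continuous actions and costs, where the exponent is still a step function of the budget. For the classical multi-armed bandit, we obtain the exact trade-off between worst-case and gap-dependent regret exponents.

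## 1. Introduction

In many bandit applications the learner can change her action only a few times. Simchi-Levi and Xu (2023) formalized this as *Bandits with Switching Constraints* (BwSC). They showed that, with a fixed number $K$ of unrelated arms and $S$ switches, the optimal regret is

$$\widetilde\Theta\big(T^{1/(2-2^{-q})}\big),\qquad q=\lfloor (S-1)/(K-1)\rfloor .$$

The exponent therefore falls in steps as the budget grows. They called these steps phase transitions.

The arms in such applications are seldom unrelated, and the answer changes when the learner knows how they are related. In dynamic pricing with $S$ price changes, one model has optimal regret equal to the $S$-fold iterated logarithm of $T$ (Cheung et al. 2017). Another has optimal regret of order $T^{1/(S+1)}$ (Chen and Chao 2019). Each of these rates required its own algorithm and its own lower bound.

We give one algorithm and one lower bound that match for every relation among finitely many arms and all positive switching costs. We then use them to determine which phase transitions are possible.

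### 1.1. Motivating Examples

**Pricing with a demand model.** A seller chooses from a menu of prices and believes that demand is linear, or logit, or one of several curves estimated from earlier products. Each belief restricts the vector of expected revenues to a different set. Price increases may also be more costly than markdowns, or forbidden.

**Experiments with several objectives.** A platform may want a worst-case guarantee, a stronger guarantee when one variant is clearly better, and a cap on the exposure of users to a harmful variant. It needs to know whether its switching budget allows all three.

### 1.2. Problem Formulation

There are $K\ge2$ arms and $T$ rounds. An *environment* is a vector $\mu\in[0,1]^K$. It belongs to a known nonempty class $\mathcal M$, on which we make no assumption. In round $t$ the learner pulls an arm $A_t$ and observes $X_t=\mu(A_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Our upper bounds use only that the noise is 1-sub-Gaussian.

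#### 1.2.1. Admissible Policies

A switch from arm $a$ to arm $b\ne a$ costs $c_{a,b}\in(0,\infty]$. We assume neither symmetry nor the triangle inequality. The budget is $S<\infty$.

A *run* is a maximal block of consecutive pulls of one arm. An *itinerary* is a nonempty sequence of arms, with consecutive entries distinct, whose total switching cost is at most $S$. A possibly randomized policy is *admissible* if the arms of its runs always form an itinerary. The policy sees every reward at once and may end a run at any time.

Let $m$ be the greatest length of an itinerary, and let $I\le mK^m$ be the number of itineraries. Under unit costs we take $S$ to be an integer, so that $m=S+1$.

#### 1.2.2. Regret and Targets

Let $\Delta_\mu(a)=\max_b\mu(b)-\mu(a)$ be the *gap* of arm $a$, and let $N_a$ be its number of pulls. The regret in environment $\mu$ and the optimal regret are

$$R^\pi_\mu(T)=\sum_a\Delta_\mu(a)\,\mathbb E^\pi_\mu N_a,\qquad R^*_S(T)=\inf_{\pi\text{ admissible}}\ \sup_{\mu\in\mathcal M}R^\pi_\mu(T).$$

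A *target* is any function $D:\mathcal M\times[K]\to(0,\infty]$. A policy *meets* it if $\mathbb E_\mu N_a\le D(\mu,a)$ for all $\mu$ and $a$. Up to a factor $K$, the target $R/\Delta_\mu(a)$ asks for worst-case regret $R$. Letting $R$ depend on $\mu$ expresses any instance-dependent guarantee.

#### 1.2.3. Research Questions

1. Given the class, the costs and the budget, which targets can be met?
2. Does a single algorithm meet all of them?
3. Which optimal regret rates can occur, and how can they change with the budget?

### 1.3. Main Results and Technical Highlights

**A characterization of all achievable targets.** Consider a game without noise, in which the learner proposes arms $a_1,a_2,\dots$ along an itinerary. Nature answers each $a_i$ with an environment $\nu_i\in\mathcal M$. The $i$th reply has *duration*

$$n_i=D(\nu_i,a_i)\,\exp\Big(\sum_{j<i}n_j\big(\nu_i(a_j)-\nu_j(a_j)\big)^2\Big),\tag{1}$$

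and the value of the game is

$$H_S(D)=\max_{a_1}\inf_{\nu_1}\ \max_{a_2}\inf_{\nu_2}\cdots\ \sum_i n_i .\tag{2}$$

We prove that $H_S(D)$ is the longest horizon over which $D$ can be met, in the following sense.

- If $T\le H_S(D)$, an explicit policy meets $D$ up to a factor of order $\log\log D$ (Theorem 1).
- If $T>H_S(D)$, no policy beats $D$ everywhere by more than a constant factor (Theorem 2).

Both statements use exactly the same budget. The constants depend only on $K$ and $m$.

**A classification of phase transitions.** The value (2) contains no expectation, no randomization and no stopping rule. This lets us analyze whole families of classes.

| Class | Optimal regret | Result |
|---|---|---|
| Finite | $0$ or $\Theta(\ln^{(h)}T)$, with $h\ge0$ the value of a finite game | Theorem 3 |
| Semialgebraic | $\widetilde\Theta(T^\beta)$, with $\beta$ rational and computable | Theorem 4 |
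| Semialgebraic, with continuous actions (high-confidence regret) | $\widetilde\Theta(T^{\beta(S)})$, with $\beta(\cdot)$ a rational step function | Theorem 6 |

Theorem 5 is a converse. Over the budgets $2,\dots,n$, any nonincreasing rational exponents in $(0,1)$ can occur.

**A new result for the classical model.** Simchi-Levi and Xu found the optimal worst-case exponent and the optimal gap-dependent exponent, and remarked that one policy usually cannot attain both. Theorem 7 determines all attainable pairs. They form an explicit polygon.

#### 1.3.1. Comparison with Prior Work

**Unrelated arms.** Simchi-Levi and Xu (2023) treat unrelated arms under unit, symmetric and departure costs. For symmetric costs and fixed $K$, their appendix also states an exact exponent in terms of an adversarial traveling salesman problem. That is the closest precedent for describing BwSC by a game. Our game also accounts for the class and the target, and it resolves rates much finer than powers of $T$. Our results do not recover their sharp dependence on a growing $K$ under unit costs.

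**Pricing with limited price changes.** Cheung et al. (2017) obtain iterated logarithms for finitely many demand curves, with matching bounds when the prices distinguish the curves. Chen and Chao (2019) and Chen et al. (2020) treat parametric pricing and inventory models. Gaussian versions of the rates $\ln^{(S)}T$ and $T^{1/(S+1)}$ follow from our games in a few lines. To our knowledge, no earlier result determines the optimal regret of a general class under a switching budget.

### 1.4. Notations and Organization

Let $[K]=\{1,\dots,K\}$ and $\ell(x)=\ln\ln(x+16)\ge1$. We write $\ln^{(h)}$ and $\exp^{(h)}$ for $h$-fold iterates, with $\ln^{(0)}T=T$. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\ln T$ and additive constants. Positive constants $c,C$ may change from line to line.

Section 2 reviews related literature. Section 3 states the characterization, and Section 4 derives its consequences. Section 5 proves the lower bound, and Section 6 concludes. The remaining proofs are in the appendices.

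## 2. Related Literature

### 2.1. Online Learning with Limited Switches

Cesa-Bianchi et al. (2013) showed that $O(K\log\log T)$ switches suffice for near-optimal regret with unrelated arms. Perchet et al. (2016) and Gao et al. (2019) study the related constraint of few batches. Simchi-Levi et al. (2019) add resource constraints to BwSC and again find a piecewise constant exponent. Adversarial rewards lead to a different theory (Dekel et al. 2014, Altschuler and Talwar 2018, Cesa-Bianchi et al. 2026).

### 2.2. Structured Bandits

With free switching, Graves and Lai (1997) and Combes et al. (2017) identify the optimal coefficient of $\ln T$ in a fixed environment. Lattimore and Munos (2014) study when the regret is bounded. Foster et al. (2021) give minimax bounds for general classes through the decision-estimation coefficient. These quantities do not involve a switching budget.

We borrow several ideas. Proposing an answer and receiving a counterexample goes back to Angluin (1988). Sequences of models that nearly agree on earlier actions underlie the eluder dimension (Russo and Van Roy 2013). Reference environments outside the class are used for lower bounds by Foster et al. (2023). The iterated logarithm in sequential testing is due to Farrell (1964). Bewley and Kohlberg (1976) used real algebraic geometry to obtain fractional-power asymptotics for values of games.

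## 3. General Classes and General Switching Costs

### 3.1. The Refutation Game

We call (1)–(2) the *refutation game*. Both players see all earlier moves. Play ends when the itinerary cannot be extended or when a duration is infinite. The game has at most $m$ stages, so its value is defined by backward induction.

The learner has finitely many choices at each stage, so she has a strategy that guarantees $\sum_i n_i\ge H_S(D)$. If $H_S(D)<T$, nature has a strategy that guarantees $\sum_i n_i<T$. The value is nondecreasing in $D$.

**Intuition.** The reply $\nu_i$ is a reason to leave arm $a_i$. Suppose that each earlier run $j$ lasted $n_j$ rounds and had average reward $\nu_j(a_j)$. Under $\nu_i$, such data have probability roughly $\exp(-\sum_{j<i}n_j(\nu_i(a_j)-\nu_j(a_j))^2)$, up to a constant in the exponent. The target restricts only an expectation. The learner can therefore stay on $a_i$ for $D(\nu_i,a_i)$ rounds divided by this probability, which is (1).

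### 3.2. The SUR Algorithm

The *Stay Until Refuted* (SUR) algorithm plays the game and lets the data supply nature's replies.

---
**Algorithm 1: Stay Until Refuted (SUR)**

**Input:** Class $\mathcal M$, switching costs, budget $S$, target $D$.

**Initialization:** Set $\kappa=64m$. Fix an optimal strategy for the learner in the refutation game.

**Policy:** For $i=1,2,\dots$:

1. Let $a_i$ be the arm that the strategy proposes after $a_1,\nu_1,\dots,a_{i-1},\nu_{i-1}$. For $\nu\in\mathcal M$, let $n_i(\nu)$ be the duration that (1) would assign to the reply $\nu$.
2. Pull $a_i$ repeatedly, and let $\bar X_N$ be the average of the first $N$ rewards of this run. Stop at the first $N\ge1$ for which some $\nu\in\mathcal M$ satisfies
$$\max\Big\{\frac{\ell(N)}N,\ \big(\bar X_N-\nu(a_i)\big)^2\Big\}<\frac1{\kappa\,n_i(\nu)}.\tag{3}$$
3. Record such a $\nu$ as $\nu_i$. If the game has ended, stay on $a_i$ for all remaining rounds.

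---

The reply can be chosen measurably. For each history and each $N$, condition (3) describes a union of open intervals of values of $\bar X_N$, and countably many of these intervals have the same union.

**Theorem 1.** *SUR is admissible. There is an absolute constant $C$ such that, if $T\le H_S(D)$, then for all $\mu\in\mathcal M$ and $a\in[K]$,*

$$\mathbb E_\mu N_a\le Cm^3\,\big(1+D(\mu,a)\big)\,\ell\big(D(\mu,a)\big).$$

SUR never eliminates an environment. Evidence against $\nu$ only increases $n_i(\nu)$, so that $\nu$ takes longer to force a switch. This is why the bound has no factor $\ln T$. The proof is in Appendix A.

### 3.3. Lower Bound

**Theorem 2.** *If $T>H_S(D)$, then for every admissible policy there are $\mu\in\mathcal M$ and $a\in[K]$ with*

$$\mathbb E_\mu N_a\ge D(\mu,a)/I^2 .$$

The proof is in Section 5. To apply the two theorems to regret, put

$$D_R(\mu,a)=R/\Delta_\mu(a),\qquad V_S(T)=\inf\{R>0: H_S(D_R)\ge T\},$$

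with $R/0=\infty$.

**Corollary 1.** *(i) There is an absolute constant $C$ such that, for every class, all costs, every budget and every horizon,*

$$I^{-2}\,V_S(T)\ \le\ R^*_S(T)\ \le\ CKm^3\,\big(1+V_S(T)\big)\,\ell(T).$$

*(ii) For every admissible policy $\pi$, there is a target for which SUR satisfies*

$$\mathbb E^{\rm SUR}_\mu N_a\le C_{K,m}\,\big(1+\mathbb E^\pi_\mu N_a\big)\,\ell\big(\mathbb E^\pi_\mu N_a\big)\qquad\text{for all }\mu\in\mathcal M,\ a\in[K].$$

Part (ii) says that SUR can nearly match any policy in all environments at once. For fixed $K$, all the factors above remain polylogarithmic in $T$ as long as $m=O(\log\log T)$.

#### 3.3.1. On the Necessity of the Iterated Logarithm

The factor $\ell$ in Theorem 1 cannot be removed by a better algorithm.

**Proposition 1.** *For every large $T$, there are a two-armed instance with $m=2$ and a target $D$ with $H_S(D)\ge T$ such that no admissible policy meets the target*

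$$\frac{\ln\ln T}{5\ln\ln\ln T}\,D.$$

## 4. Phase Transitions

In this section the class, the costs and the budget are fixed, and $T\to\infty$. Constants may depend on everything except $T$.

### 4.1. Finite Classes

If one arm is optimal in every environment, the optimal regret is zero. Otherwise, consider the following *level game*. The learner proposes arms along an itinerary. Nature answers $a_i$ with any $\nu_i\in\mathcal M$ in which $a_i$ is suboptimal. The *level* of this reply is

$$\lambda_i=\max\big(\{0\}\cup\{\lambda_j+1:\ j<i,\ \nu_i(a_j)\ne\nu_j(a_j)\}\big).$$

The learner maximizes $\max_i\lambda_i$, and nature minimizes it. Let $h\in\{0,\dots,m-1\}$ be the value.

**Theorem 3.** *If $\mathcal M$ is finite and no arm is optimal in all of its environments, then $R^*_S(T)=\Theta(\ln^{(h)}T)$.*

For example, suppose that costs are unit and that any two environments differ on every arm. By always proposing an optimal arm of the last reply, the learner raises the level at each switch. Hence $h=S$, which is the rate of Cheung et al. (2017).

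For $\mathcal M=\{(\frac12,0),(\frac12,1)\}$, in contrast, every reply to arm 2 has level zero. Hence $h=1$ for all $S\ge1$, and further switches do not improve the rate.

### 4.2. Semialgebraic Classes

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. This covers linear, polynomial and low-rank models, as well as monotonicity, concavity, unimodality and Lipschitz constraints across arms.

**Theorem 4.** *If $\mathcal M$ is semialgebraic, there is a rational $\beta\in[0,1]$ such that, for all large $T$,*

$$c\,T^\beta\le 1+R^*_S(T)\le C\,T^\beta\ln T .$$

*If the defining polynomials have rational coefficients, an algorithm computes $\beta$ from them and the list of itineraries. The bounds also hold, with $\beta$ rational, when $\mathcal M$ is the image of a compact semialgebraic set under a map that is real analytic near that set.*

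The last case includes logit and exponential demand with parameters in a box.

The proof uses a coarser game, the *threshold game* with parameters $(R,T)$. The learner again proposes arms along an itinerary. A reply $\nu_i$ is *legal* if

$$\Delta_{\nu_i}(a_i)>\frac RT\qquad\text{and}\qquad \big(\nu_i(a_j)-\nu_j(a_j)\big)^2\le\frac{\Delta_{\nu_j}(a_j)}R\quad\text{for all }j<i.\tag{4}$$

The learner wins if at some point nature has no legal reply. Define

$$U_S(T)=\inf\{R\ge1:\text{the learner has a winning strategy}\}\in[1,T].$$

Appendix D shows that $U_S(T)$ equals the optimal regret up to a logarithm. The condition that the learner wins is a formula with $2m$ blocks of real quantifiers, however large $T$ is. This is the source of the rational exponent.

The next result shows that rationality and monotonicity are essentially the only general laws.

**Theorem 5.** *For any $n\ge2$ and any rationals $1>\beta_2\ge\beta_3\ge\dots\ge\beta_n>0$, there is a semialgebraic class with $2n+3$ arms whose exponent under unit costs is $\beta_S$ for each $S=2,\dots,n$.*

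Phases can thus have any lengths and any heights. In particular, additional switches need not have diminishing returns.

### 4.3. Continuous Actions

With finitely many arms, the set of itineraries changes only at isolated budgets. With continuous actions and costs it changes continuously, so one might expect the exponent to do the same. We show that it does not.

Let the action set $\mathcal X\subset\mathbb R^d$ be semialgebraic. Let $\mathcal M=\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is bounded and semialgebraic. Assume that $f:\Theta\times\mathcal X\to[0,1]$ has a semialgebraic graph and is Lipschitz in $\theta$, uniformly in the action. Gaps are defined with a supremum.

Let the cost of a switch be a semialgebraic function that is bounded below by a positive constant, such as $1+\|x-y\|$. Define $R^*_S(T,\delta)$ as the infimum of all $r$ for which some admissible policy satisfies

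$$\mathbb P_\mu\Big(\sum_t\Delta_\mu(A_t)>r\Big)\le\delta\qquad\text{for every }\mu\in\mathcal M.$$

**Theorem 6.** *For each $S$ there is a rational $\beta(S)\in[0,1]$ such that, for every fixed $p>2k$ and all large $T$,*

$$c\,T^{\beta(S)}\le 1+R^*_S(T,T^{-p})\le C\,T^{\beta(S)}\ln T .$$

*The function $\beta$ is a nonincreasing step function with finitely many steps on each bounded interval. If all defining polynomials have rational coefficients, the transition points are computable algebraic numbers.*

**Example 1.** Take the revenue $f(\theta,x)=x(\theta-x)$, with $\theta\in[1,2]$, $x\in[\frac12,1]$ and unit costs. The gap is $(x-\theta/2)^2$.

If the learner always proposes the optimal price of the last reply, then (4) divides the gap by at least $R$ at each switch. Conversely, the parameters that satisfy the second condition in (4) form an interval, say of length $L$. By answering with the endpoint farther from $2x$, nature obtains a gap of at least $L^2/16$ and keeps an interval of length at least $L/(4\sqrt R)$.

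The last gap is therefore of order $R^{-S}$. Comparing it with $R/T$ gives $\beta(S)=1/(S+1)$.

### 4.4. Worst-Case versus Gap-Dependent Regret

We return to the classical model, with $\mathcal M=[0,1]^K$, unit costs and $S\ge1$. Let $\Delta_{\min}(\mu)$ be the smallest positive gap. Call $(\alpha,\gamma)\in(0,1]^2$ *attainable* if there are admissible policies with

$$R^\pi_\mu(T)=\widetilde O\big(\min\{T^\alpha,\ T^\gamma/\Delta_{\min}(\mu)\}\big),$$

uniformly over all $\mu$ that have a suboptimal arm.

**Theorem 7.** *Let $q=\lfloor(S-1)/(K-1)\rfloor$. The pair $(\alpha,\gamma)$ is attainable if and only if*

$$2(2^l-1)\,\alpha+(q+1-l)\,\gamma\ \ge\ 2^l\qquad\text{for all }l=0,1,\dots,q+1 .$$

The cases $l=q+1$ and $l=0$ give the exponents $1/(2-2^{-q})$ and $1/(q+1)$ of Simchi-Levi and Xu. The other $q$ inequalities are new.

When $\alpha$ is optimal, the case $l=q$ forces $\gamma\ge\alpha$. So a policy with the optimal worst-case exponent has no better guarantee of the form $T^\gamma/\Delta_{\min}$ than the one already implied by its worst-case bound.

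## 5. Hybrid Environments and Lower Bound Analysis

### 5.1. A Change-of-Measure Inequality

Fix a policy. Let $\mathcal F_t$ be generated by its random seed and the first $t$ rewards, so that $A_t$ is $\mathcal F_{t-1}$-measurable. A *hybrid environment* draws $X_t$ from $\mathcal N(y_t,1)$, where $y_t\in[0,1]$ is any $\mathcal F_{t-1}$-measurable variable. Let $\mathbb Q$ be the resulting law. We need a stopped form of the usual second-moment bound.

**Lemma 1.** *Let $\sigma\le T$ be a stopping time, let $E\in\mathcal F_\sigma$, and let $B$ be a constant. If $\sum_{t\le\sigma}(y_t-\mu(A_t))^2\le B$ on $E$, then*

$$\mathbb P_\mu(E)\ge e^{-B}\,\mathbb Q(E)^2 .$$

*Proof.* Put $\delta_t=y_t-\mu(A_t)$ and $\xi_t=X_t-\mu(A_t)$. The likelihood ratio of $\mathbb Q$ to $\mathbb P_\mu$ on $\mathcal F_t$ is $\Lambda_t=\exp\sum_{s\le t}(\delta_s\xi_s-\delta_s^2/2)$. The process

$$\Lambda_t^2\exp\Big(-\sum_{s\le t}\delta_s^2\Big)=\exp\sum_{s\le t}\big(2\delta_s\xi_s-2\delta_s^2\big)$$

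is a $\mathbb P_\mu$-martingale with mean one. Optional stopping gives $\mathbb E_\mu[\Lambda_\sigma^2\mathbf 1_E]\le e^B$. By the Cauchy–Schwarz inequality,

$$\mathbb Q(E)^2=\big(\mathbb E_\mu[\Lambda_\sigma\mathbf 1_E]\big)^2\le e^B\,\mathbb P_\mu(E).\qquad\square$$

### 5.2. The Three Steps to Establish Theorem 2

In the game, nature changes the environment after seeing each proposal. In the bandit problem, one environment must be fixed in advance. We first let nature change the environment, and then show that one of its replies is hard as a fixed environment.

**Step 1: the hybrid environment.** Fix a strategy for nature under which the total duration is always less than $T$. It assigns a reply $\nu_w$ and a finite duration $n_w$ to each itinerary $w$. Define $\mathbb Q$ as follows: when the arms of the policy's runs so far form $w=(a_1,\dots,a_i)$, the rewards have mean $\nu_w(a_i)$.

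**Step 2: some run is too long.** The lengths of the runs sum to $T$, while their durations sum to less than $T$. So there is a first round $\sigma\le T$ in which the length of the current run exceeds its duration.

Let $E_w\in\mathcal F_\sigma$ be the event that the itinerary at round $\sigma$ is $w$. These $I$ events partition the sample space. Hence $\mathbb Q(E_w)\ge1/I$ for some $w=(a_1,\dots,a_i)$.

**Step 3: fixing the environment.** Write $\nu_j$ and $n_j$ for the replies and durations along this $w$, and take $\mu=\nu_i$. On $E_w$, each run $j<i$ has length at most $n_j$. During run $i$, the hybrid mean equals $\mu(a_i)$. Lemma 1 therefore applies with

$$B=\sum_{j<i}n_j\big(\mu(a_j)-\nu_j(a_j)\big)^2 .$$

On $E_w$ we have $N_{a_i}>n_i=D(\mu,a_i)e^{B}$. Consequently,

$$\mathbb E_\mu N_{a_i}\ \ge\ D(\mu,a_i)\,e^B\cdot e^{-B}I^{-2}\ =\ D(\mu,a_i)/I^2.\qquad\square$$

## 6. Concluding Remarks

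For finitely many arms, the refutation game describes what a switching budget can achieve, up to the factors in Theorems 1 and 2. These two theorems use only that the set of itineraries is finite and closed under taking prefixes. They therefore also cover several simultaneous budgets, markdown-only pricing and limits on revisits.

Three questions remain open. The factor $I^2$ can be exponential in the number of switches, and a sharp dependence on a growing $K$ will have to account for randomization. For continuous actions we have characterized high-confidence regret but not expected regret. Finally, our procedure for computing exponents uses quantifier elimination, and we make no claim that it, or SUR, is efficient for general classes.

# Appendices

**Part I. Proofs for Section 3**

## A. Proofs of Theorem 1 and Corollary 1

### A.1. SUR Is Admissible

Whatever the rewards, the arms of SUR's runs are the proposals in a play of the game. They therefore form an itinerary.

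By (3), a run that produces a reply of duration $n_i$ lasts more than $n_i$ rounds. When the game ends, at least $\sum_in_i\ge H_S(D)\ge T$ rounds have passed. So within the horizon, no run continues after (3) holds.

### A.2. Proof of the Upper Bound

Fix the true environment $\mu$. Give each run its own infinite stream of fresh noise. For run $j$, let

$$Z_j=\sup_{N\ge1}\frac{N(\bar X_N-\mu(a_j))^2}{\ell(N)} .$$

Apply the sub-Gaussian maximal inequality on each block $2^k\le N<2^{k+1}$. For $z\ge16$, and conditionally on the earlier runs, this gives

$$\mathbb P(Z_j>z)\le\sum_{k\ge0}2e^{-z\ell(2^k)/4}\le 2e^{-z/8}\sum_{k\ge0}e^{-2\ell(2^k)}\le Ce^{-z/8}.$$

Hence $\mathbb E\,e^{(1+Z_j)/16}\le C_0$ for an absolute constant $C_0$, again conditionally on the earlier runs.

**The evidence against $\mu$.** Let $P_i=\sum_{j<i}n_j(\mu(a_j)-\nu_j(a_j))^2$, so that $n_i(\mu)=D(\mu,a_i)e^{P_i}$. If run $j$ stops after $N$ pulls, then (3) gives

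$$n_j\big(\mu(a_j)-\nu_j(a_j)\big)^2\le2n_j\big(\bar X_N-\nu_j(a_j)\big)^2+2n_j\frac{\ell(N)}NZ_j\le\frac{2(1+Z_j)}\kappa .$$

Thus $2P_i\le\sum_{j<i}(1+Z_j)/(16m)$. By Jensen's inequality, each term has conditional exponential moment at most $C_0^{1/m}$. Therefore

$$\mathbb E_\mu\big[e^{2P_i}\,\mathbf 1\{\text{run }i\text{ starts}\}\big]\le C_0.\tag{5}$$

**The length of a run.** Fix an arm $a$ with $D=D(\mu,a)<\infty$. Condition on the history at the start of a run $i$ with $a_i=a$, and write $n=De^{P_i}$. The run stops no later than the first $N$ at which $\nu=\mu$ satisfies (3).

The condition $\ell(N)/N<1/(\kappa n)$ holds for all $N\ge N_0$, where $N_0\le C(1+\kappa n)\ell(\kappa n)$. The other condition fails at time $N$ with probability at most $2e^{-N/(2\kappa n)}$. So the conditional expected length of the run is at most

$$N_0+\sum_{N\ge1}2e^{-N/(2\kappa n)}\le N_0+4\kappa n\le Cm^2(1+D)\,\ell(D)\,e^{2P_i}.$$

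The last step uses $\ell(xy)\le\ell(x)+\ell(y)$. Taking expectations with (5) and summing over $i\le m$ proves Theorem 1. $\square$

### A.3. Proof of Corollary 1

(i) If $R<V_S(T)$, Theorem 2 applied to $D_R$ gives an environment with regret at least $R/I^2$.

If $R>V_S(T)$, run SUR with target $D_R$. An arm with $\Delta_\mu(a)\le R/T$ contributes at most $R$ to the regret. Any other arm has $D_R(\mu,a)<T$, so by Theorem 1 it contributes at most $Cm^3(1+R)\ell(T)$.

(ii) Take $D(\mu,a)=I^2(1+\mathbb E^\pi_\mu N_a)$. The conclusion of Theorem 2 fails for $\pi$, so $T\le H_S(D)$. Now apply Theorem 1. $\square$

## B. Proof of Proposition 1

Let $L=\ln\ln T/(5\ln\ln\ln T)$ and $B=\ln(100L)$. Take $c_{1,2}=S=1$ and $c_{2,1}=\infty$. The environments are $\mu_x=(x,0)$ for $x\in[0,1]$, with laws $\mathbb P_x$. Define

$$D(\mu_x,1)=B/x^2,\qquad D(\mu_0,2)=Te^{-B},\qquad D(\mu_x,2)=T\quad(x>0).$$

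Suppose the learner proposes arm 1 and then arm 2. A first reply $\mu_0$ has infinite duration. After a first reply $\mu_x$ with $x>0$, every second reply has duration at least $T$. So $H_S(D)\ge T$.

Now suppose that a policy meets $LD$. It pulls arm 1 in the first $\tau=N_1$ rounds and arm 2 afterwards. Put $\rho=2LB$. Markov's inequality gives

$$\mathbb P_0(\tau\le T/2)\le2Le^{-B}=\tfrac1{50},\qquad \mathbb P_x(\tau\le\rho/x^2)\ge\tfrac12 .$$

Assume that $\rho/x^2\le T/2$. Lemma 1, with $\mathbb Q=\mathbb P_x$ and $\mu=\mu_0$, gives $\mathbb P_x(\tau\le1/x^2)\le\sqrt{e/50}<\frac14$. So the event $\{1/x^2<\tau\le\rho/x^2\}$ has $\mathbb P_x$-probability at least $\frac14$. By Lemma 1 again, its $\mathbb P_0$-probability is at least $e^{-\rho}/16$.

Take $x^{-2}=\rho^j$ for $j=0,\dots,J-1$, where $J=\lfloor\ln(T/2)/\ln\rho\rfloor$. The corresponding events are disjoint, so $J\le16e^\rho$. For large $T$ we have $\rho\le\frac12\ln\ln T$, and hence $J\le16\sqrt{\ln T}$. This contradicts the definition of $J$. $\square$

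**Part II. Proofs for Section 4**

## C. Proof of Theorem 3

Let $\eta\in(0,1]$ be the smallest nonzero number among the gaps $\Delta_\mu(a)$ and the differences $|\mu(a)-\nu(a)|$, over $\mu,\nu\in\mathcal M$ and $a\in[K]$.

**The value of the game.** Consider the refutation game with target $D_R$. A reply in which the proposed arm is optimal has infinite duration, so nature may be restricted to the replies allowed in the level game.

A reply of level zero has duration in $[R,R/\eta]$. For any other reply $\nu_i$, let $n$ be the largest $n_j$ over those $j<i$ with $\nu_i(a_j)\ne\nu_j(a_j)$. Then

$$R\,e^{\eta^2n}\le n_i\le(R/\eta)\,e^{mn}.$$

Induction over the at most $m$ moves shows that, for large $R$,

$$\exp^{(\lambda_i)}(cR)\le n_i\le\exp^{(\lambda_i)}(CR).$$

After adjusting $C$, the sum of the durations satisfies the same bounds with $\max_i\lambda_i$ in place of $\lambda_i$. Taking the values of the two games gives $\exp^{(h)}(cR)\le H_S(D_R)\le\exp^{(h)}(CR)$. Therefore $V_S(T)=\Theta(\ln^{(h)}T)$, and Corollary 1 gives the lower bound.

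**Removing the factor $\ell$.** Run SUR with $\ell$ replaced by $1$ and with $\kappa=32/\eta^2$. Let $L_j$ be the last $N$ at which the stream of run $j$ has $|\bar X_N-\mu(a_j)|>\eta/2$, or $0$ if there is none. A union bound gives $\mathbb P(L_j\ge t)\le Ce^{-\eta^2t/8}$.

Suppose that run $j$ stops at $N$ with $\nu_j(a_j)\ne\mu(a_j)$. If $\kappa n_j>4/\eta^2$, then (3) gives $|\bar X_N-\nu_j(a_j)|<\eta/2$, and so $\kappa n_j<N\le L_j$. In all cases,

$$n_j\big(\mu(a_j)-\nu_j(a_j)\big)^2\le(4/\eta^2+L_j)/\kappa .$$

Thus (5) holds with a constant that depends on $\eta$ and $m$. The rest of Appendix A now gives $\mathbb E_\mu N_a\le C(1+D(\mu,a))$. Hence $R^*_S(T)\le C(1+V_S(T))$. $\square$

## D. Proofs of Theorems 4 and 6

We use the following standard facts. Each holds with "tame" meaning semialgebraic, and also with "tame" meaning globally subanalytic (Tarski 1951; van den Dries 1986, 1998). The second family contains the first, and it contains the analytic images in Theorem 4. A function is tame if its graph is tame.

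- **(F1)** A set defined from tame sets by Boolean operations and real quantifiers is tame.
- **(F2)** A tame family of nonempty sets has a tame, and hence Borel, selection.
- **(F3)** A positive tame function on $[1,\infty)$ is asymptotic to $cT^\beta$ for some $c>0$ and some rational $\beta$.

For semialgebraic sets with rational coefficients, quantifiers can be eliminated by an algorithm (Tarski 1951).

### D.1. The Threshold Game and Regret

The threshold game has at most $m$ stages, so one of the players has a winning strategy. Increasing $R$ only restricts nature. By (F1) and (F2), all strategies and selections below can be taken to be Borel. Write $U=U_S(T)$.

**Lemma 2.** *In the setting of Theorem 4 or Theorem 6, the following hold.*

*(a) For $\delta\in(0,1)$, some admissible policy has $\sum_t\Delta_\mu(A_t)\le CmU\ln(2mT/\delta)$ with probability at least $1-\delta$, in every environment.*

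*(b) With finitely many arms, $1+R^*_S(T)\ge U/(emI^2)$.*

*(c) Suppose that $\mathcal M$ contains a $1/T$-net of size $M$ in the supremum norm. Then every admissible policy has, in some environment, $\sum_t\Delta_\mu(A_t)\ge U/(2m)-2$ with probability at least $e^{-4}M^{-2}$.*

*Proof.* (a) Let $R=2U$ and $w^2=2\ln(2mT/\delta)$. Follow a winning strategy for the learner. End run $i$ at the first $N$ for which some $\nu\in\mathcal M$ satisfies the second condition in (4) together with

$$|\bar X_N-\nu(a_i)|\le w/\sqrt N,\qquad N\Delta_\nu(a_i)>4w^2R.$$

Record this $\nu$ as $\nu_i$. Since $N\le T$, it is a legal reply, so the winning strategy supplies a further affordable move. The policy is therefore admissible.

With probability at least $1-\delta$, every run has $|\bar X_N-\mu(a_i)|\le w/\sqrt N$ for all $N\le T$. On this event, each recorded reply satisfies

$$\big(\mu(a_i)-\nu_i(a_i)\big)^2\le4w^2/N<\Delta_{\nu_i}(a_i)/R.$$

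So $\mu$ itself always satisfies the second condition in (4). Each run then ends by the time $N\Delta_\mu(a_i)$ first exceeds $4w^2R$. The total is at most $m(4w^2R+1)$.

(b) Assume that $U>1$, and take $R\in[1,U)$. Let nature use its winning threshold strategy in the refutation game with target $D_{R/(em)}$.

We claim that $n_i\le R/(m\Delta_{\nu_i}(a_i))$ for all $i$. If this holds for all $j<i$, then (4) bounds the exponent in (1) by $1$, which proves it for $i$. By (4) again, each $n_i$ is less than $T/m$. Theorem 2 now gives $R^*_S(T)\ge R/(emI^2)$.

(c) Assume that $U\ge2$, and take $R=U/2$. Use nature's winning strategy, and give the reply $\nu_i$ the duration $n_i=R/(m\Delta_{\nu_i}(a_i))<T/m$. Construct $\mathbb Q$ and $\sigma$ as in Section 5.2.

Let $\nu_i$ be the reply in force at round $\sigma$. For some point $\mu$ of the net, the event $E=\{\|\nu_i-\mu\|_\infty\le1/T\}$ has $\mathbb Q(E)\ge1/M$. On $E$,

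$$\sum_{t\le\sigma}\big(y_t-\mu(A_t)\big)^2\le2\sum_{j<i}n_j\big(\nu_j(a_j)-\nu_i(a_j)\big)^2+\frac2T\le4,$$

and

$$\sum_t\Delta_\mu(A_t)\ge n_i\big(\Delta_{\nu_i}(a_i)-2/T\big)\ge R/m-2.$$

Lemma 1 completes the proof. $\square$

### D.2. Rationality, Computability and Steps

The learner wins the threshold game exactly when

$$\exists a_1\,\forall\nu_1\ \Big[\nu_1\text{ is illegal, or }\exists\text{ affordable }a_2\ \forall\nu_2\ \big[\cdots[\nu_m\text{ is illegal}]\cdots\big]\Big].$$

In Theorem 6, environments are quantified through their parameters. By (F1), this formula defines a tame set of real pairs $(R,T)$. Hence $U_S$ is a tame function of $T$. By (F3), $U_S(T)\sim cT^\beta$ with $\beta$ rational, and $\beta\in[0,1]$ because $1\le U_S(T)\le T$.

Lemma 2(a) with $\delta=1/T$, together with Lemma 2(b), gives the bounds in Theorem 4. In Theorem 6, the Lipschitz condition gives a net of size $M\le CT^k$. Since $p>2k$, we have $T^{-p}<e^{-4}M^{-2}$ for large $T$. Parts (a) and (c) then give the bounds in Theorem 6.

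Suppose that the defining polynomials have rational coefficients. For each rational $b$, the sentence

$$\exists c,C,T_0>0\ \ \forall T\ge T_0:\quad cT^b\le U_S(T)\le CT^b\tag{6}$$

is then decidable. Exactly one rational satisfies it, so enumerating the rationals computes $\beta$.

It remains to prove the claims about steps in Theorem 6. On a bounded interval of budgets, $m$ is bounded, so $U_S(T)$ is semialgebraic in $(S,T)$ jointly. Its graph has empty interior and therefore lies in the zero set of a nonzero polynomial $P(S,T,U)$.

For all but finitely many $S$, the polynomial $P(S,\cdot,\cdot)$ is nonzero. It vanishes along a curve $U\sim cT^{\beta(S)}$, so two of its monomials $T^iU^j$ must have the same order of growth along that curve. This leaves finitely many possible values of $\beta(S)$. A larger budget only helps the learner, so $\beta$ is nonincreasing and is thus a step function.

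Finally, eliminating the quantifiers in (6), with $S$ as a free variable, computes the interval on which $\beta(S)=b$. Its endpoints are algebraic. Enumerating $b$ until these intervals cover the given range of budgets finds all the transitions. $\square$

## E. Proof of Theorem 5

**The class.** Put $M=n+2$ and $p_j=2(1-\beta_j)/\beta_j$. There are $n+1$ *probe* arms, and $M$ *payoff* arms labeled $0,\dots,M-1$. An environment is specified by a type $j\in\{2,\dots,n\}$, digits $b_1,\dots,b_{n+1}\in\{0,\dots,M-1\}$, and a number $x\in[0,1]$. Let

$$s=(b_1+\dots+b_{j+1})\bmod M.$$

- Payoff arm $s$ has mean $(1+x^{p_j})/2$. The other payoff arms have mean $1/2$.
- Probe $l$ has mean $\eta\,\big(3(jM+b_l)+xw_l\big)$, where $w_1=1$, $w_2=s/M$, and $w_l=0$ for $l\ge3$.

Here $\eta>0$ is a rational small enough that all probe means are at most $1/4$. This class is semialgebraic. By Appendix D, it suffices to show that $U_S(T)=\Theta(T^{\beta_S})$ for $2\le S\le n$.

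**The learner's strategy.** Let $R\ge\eta^{-2}$. By (4), a reply at probe $l$ fixes $j$ and $b_l$ for all later legal replies. The learner first proposes probe 1 and reads off $j$.

If $j<S$, she proposes probes $2,\dots,j+1$ and then payoff arm $s$. This takes $j+1\le S$ switches and leaves no legal reply.

If $j\ge S$, she proposes probe 2, whose reply has some parameters $(x,s)$, and then payoff arm $s$. A legal third reply has parameters $(x',s')$ with $s'\ne s$. The constraints at the two probes give

$$|x-x'|\le\frac2{\eta\sqrt R},\qquad |xs-x's'|\le\frac M{\eta\sqrt R}.$$

Hence $x'\le x'|s'-s|\le3M/(\eta\sqrt R)$, and the gap is at most $CR^{-p_j/2}$. Since $1+p_j/2=1/\beta_j$ and $\beta_j\le\beta_S$, this gap is at most $R/T$ once $R\ge CT^{\beta_S}$. The learner then wins.

**Nature's strategy.** Let $1\le R<(T/2)^{\beta_S}$, with $T$ large. Nature always uses $j=S$ and $x=R^{-1/2}$. It answers a probe by repeating its previous reply, or with arbitrary digits at the first move.

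When a payoff arm is proposed, at most $S$ probes have been proposed. So one of the digits $b_1,\dots,b_{S+1}$ belongs to a probe that has not been proposed. Nature changes that digit so that $s$ avoids all payoff arms proposed so far. This is possible because there are at most $S+1<M$ of them.

These replies are legal. Payoff arms that have been proposed keep the mean $1/2$. Probes that have been proposed have gaps of at least $1/4$, and their means vary by at most $\eta x\le1/(2\sqrt R)$. The gap of the current arm is at least $\min\{1/4,\ R^{-p_S/2}/2\}>R/T$. So nature wins. $\square$

## F. Proof of Theorem 7

Define $x_0=0$ and

$$x_{j+1}=\min\{\alpha+x_j/2,\ \gamma+x_j\}.$$

This sequence is increasing. The maps $f(x)=\alpha+x/2$ and $g(x)=\gamma+x$ are increasing and satisfy $f\circ g\le g\circ f$. Hence

$$x_{q+1}=\min_{0\le l\le q+1}f^{l}\big(g^{q+1-l}(0)\big)=\min_{0\le l\le q+1}\Big[2\alpha(1-2^{-l})+(q+1-l)\gamma2^{-l}\Big].$$

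The inequalities in the theorem thus say exactly that $x_{q+1}\ge1$.

### F.1. Proof of the Upper Bound

Suppose that $x_{q+1}\ge1$. We use the LS-SE policy of Simchi-Levi and Xu with a different schedule. In stage $j\le q$, pull each surviving arm $\lceil T^{x_j}\rceil$ times, starting with the current arm if it survives. Then discard each arm whose average in that stage trails the best average by more than $2w_j$, where $w_j=(6T^{-x_j}\ln T)^{1/2}$.

In stage $q+1$, commit to a survivor for the remaining rounds, of which there are at most $T\le T^{x_{q+1}}$. The policy makes at most $q(K-1)+1\le S$ switches.

With probability $1-O(T^{-3})$, every average in every stage $j\le q$ is within $w_j$ of its mean. Then an optimal arm always survives, and any arm used in stage $j+1$ has gap $\Delta\le4w_j$. This inequality also holds trivially for $j=0$. So $T^{x_j}\le96\ln T/\Delta^2$, and the regret from that arm in stage $j+1$ is at most

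$$2\Delta\,T^{x_{j+1}}\le C\ln T\cdot\min\{T^\alpha,\ T^\gamma/\Delta\}.$$

Summing over arms and stages shows that $(\alpha,\gamma)$ is attainable.

### F.2. Proof of the Lower Bound

Suppose that $x_{q+1}<1$. Choose $\alpha'>\alpha$ and $\gamma'>\gamma$ for which this still holds, and redefine the sequence $(x_j)$ using them. Consider the target

$$D(\mu,a)=\frac{\min\{T^{\alpha'},\ T^{\gamma'}/\Delta_{\min}(\mu)\}}{em\,\Delta_\mu(a)},$$

with $D(\mu,a)=\infty$ when $a$ is optimal.

Following the cover-time idea of Simchi-Levi and Xu, divide the learner's proposals into *sweeps*. A proposal opens a new sweep if adding it would make the current sweep contain all $K$ arms. Each finished sweep has at least $K-1$ proposals, and there are at most $S+1\le(q+1)(K-1)+1$ proposals in total. So sweep $q+2$, if it occurs, consists of the last proposal alone.

Let $\varepsilon_j=\frac12T^{-x_{j-1}/2}$. In sweep $j\le q+1$, nature gives mean $\frac12+\varepsilon_j$ to one arm that has not been proposed in that sweep, and mean $\frac12$ to all other arms.

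If sweep $q+2$ occurs, its arm was not proposed in sweep $q+1$. Nature gives that arm mean $\frac12-\varepsilon_{q+1}$ and all other arms mean $\frac12$. We count this reply as belonging to sweep $q+1$.

For a reply in sweep $j$, the target at the proposed arm is at most $4T^{x_j}/(em)$. The reply disagrees with earlier reported means only at proposals in sweeps before $j$, and only by $\varepsilon_j$.

We claim that its duration is at most $4T^{x_j}/m$. If this holds for all earlier replies, then the exponent in (1) is at most $m\cdot(4T^{x_{j-1}}/m)\,\varepsilon_j^2=1$, which proves the claim.

Thus $H_S(D)\le4T^{x_{q+1}}<T$ for large $T$. By Theorem 2, every admissible policy has an environment $\mu$ with

$$R^\pi_\mu(T)\ge c\min\{T^{\alpha'},\ T^{\gamma'}/\Delta_{\min}(\mu)\}.$$

Hence $(\alpha,\gamma)$ is not attainable. $\square$
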